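# One-clock automata with one free reset: synthesis is undecidable, separability is decidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lasota, Lehaut, Parreaux and Piórkowski proved that timed Church synthesis is undecidable for nondeterministic one-clock winning conditions. In the variant that subsumes deterministic separability their proof uses ε-transitions, and they left separability open. We determine how far the undecidability extends for *one-jump* automata: one-clock automata whose runs have at most one reset that is not guarded by an equality.

This variant of Church synthesis is undecidable for one-jump reachability conditions without ε-transitions. In contrast, deterministic separability of one-jump automata over finite words is decidable, with no bound on the clocks or constants of the separator. A separator may need exponentially many clocks.

The algorithm rests on a combinatorial theorem: the transitive closure of a subword-closed, length-preserving relation is computable. Separability of arbitrary one-clock automata is not settled here.

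## 1 Introduction

Nondeterministic timed automata (NTA) cannot be determinised in general [2], and determinisability is undecidable already with one clock (NTA₁) [5]. *Deterministic separability* asks for less. Given two NTA, is there a deterministic timed automaton (DTA) that accepts every word of the first and no word of the second? The problem is decidable when the number of clocks of the separator is fixed [4]. We know of no published solution without that bound, even for NTA₁.

**Timed games and separability.** Separability reduces to a game [4]. Timer produces a timed word, Monitor classifies each prefix, and Timer wins if Monitor is ever wrong. Separators then correspond to winning controllers of Monitor.

Church synthesis for such games is undecidable for two-clock winning conditions [12]. Lasota, Lehaut, Parreaux and Piórkowski [9] lowered this to one clock, in all variants. For the variant relevant here they use ε-transitions, which they expect to be removable. They ask whether reachability conditions behave better, since this could help to decide separability of NTA₁.

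**Contribution.** We study how far this undecidability can be pushed. Call a reset *free* if its guard is not an equality $x=c$. Automata without free resets are determinisable [13]. One free reset per run suffices to express "some two letters are at distance 1", the standard non-determinisable language. We call automata with at most one free reset per run *one-jump*.

For this class we obtain both a lower bound and a limit on further improvement. Church synthesis is undecidable for one-jump reachability conditions without ε-transitions. Hence the reduction to games does not by itself decide separability. Nevertheless, separability of one-jump automata is decidable. The difference is that a general winning condition can read Monitor's earlier answers, whereas the two languages to be separated cannot.

Separability for this class is equivalent to a question about puzzles that generalise the Towers of Hanoi: is a given puzzle solvable for every number of tokens? The difficulty is that solutions can be exponentially long. Higman's lemma shows that the solvable instances form a regular set, but gives no way to compute it. For lossy counter machines the analogous set is not computable [10]. We show that for puzzles it is.

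Our undecidability proof adapts the reductions of [9, 12]. Ordering clock values by fractional parts and applying Higman's lemma goes back to [11], and we use time automorphisms as in [5]. An unordered relative of the puzzle problem is the sequential flow problem [6]. Our induction is inspired by the induction on rank that computes Zariski closures of matrix semigroups [8].

**Outline.** Section 2 defines the problems and states the results. Section 3 proves undecidability of synthesis. Section 4 introduces puzzles, Section 5 relates them to separability, and Section 6 computes their closures.

## 2 Synthesis and separability problems

**Timed automata.** Timed words have nondecreasing, nonnegative rational timestamps. Guards are conjunctions of comparisons $x\bowtie c$ with $c\in\mathbb N$. There are no ε-transitions, and $L(\mathcal A)$ is the language of finite words accepted by $\mathcal A$. A DTA may have any number of clocks. We also let it use guards $x-y\bowtie c$, which the standard construction [3] removes without adding clocks or losing determinism.

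An NTA₁ is *one-jump* if every path from an initial location has at most one free reset. After doubling the locations, each is either *early* (before that reset) or *late* (after it). The *phase* of a run is the fractional part of the time of its last reset. Early runs have phase 0, and late runs never change their phase.

A *time automorphism* is an increasing bijection $h$ of $\mathbb Q$ with $h(t+1)=h(t)+1$. Applying it to all timestamps and reset times, including the starting time, preserves all guards. Any increasing map between finite subsets of $\mathbb Q\cap(0,1)$ extends to an automorphism that fixes the integers.

**The two problems.** In each round of a timed game, Timer picks a letter and a delay, and Monitor answers with a letter. Timer wins if some prefix of the play belongs to a given language $L(\mathcal A)$. *Church synthesis* asks whether Monitor has a winning controller, that is, a DTA with outputs. In the terms of [9], Timer is the owner, Monitor is the agent, and $\mathcal A$ is a reachability automaton.

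A *separator* for $\mathcal A$ and $\mathcal B$ is a DTA whose language contains $L(\mathcal A)$ and is disjoint from $L(\mathcal B)$.

**Summary of results.**

**Theorem 1.** *Church synthesis is undecidable when Timer's reachability condition is given by a one-jump automaton, even one that resets its clock at most once per run.*

**Theorem 2.** *It is decidable whether two one-jump automata have a separator. If they do, one can be computed.*

**Theorem 3.** *For every $n\ge1$ there are two one-jump automata, of size polynomial in $n$ and with constants at most 1, that have a separator but none with fewer than $2^{n-1}-1$ clocks.*

The exponential lower bound of [4, Example 4.2] uses automata with linearly many clocks.

## 3 Synthesis is undecidable

As a warm-up we prove Theorem 1. A *lossy counter machine* has finitely many locations and counters. Its instructions increment, decrement or zero-test a counter. Counters start at 0 and may lose value at any time, so a zero test can be viewed as setting the counter to 0. It is undecidable whether the reachable counter values are bounded [10].

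**The timed game.** Timer's letters are the instructions and the triples $(\mathit{role},c,\beta)$. Here the role is *new*, *copy* or *take*, $c$ is a counter, and $\beta$ is a bit. Triples with role *new* or *copy* are *live*. A *block* is an instruction together with the triples that follow it. Timer must respect a regular format:

- The play starts with an instruction, and the instructions form a path from the initial location.
- A block has no *new* letter, except at most one for $c$ if it increments $c$.
- A block has no *take* letter, except for $c$ if it decrements $c$. In that case it has at most one, and exactly one once the next block starts.
- A block that tests $c$ has no triple for $c$.

A *copy* or *take* letter for $(c,\beta)$ is *justified* if the previous block has a live letter for $(c,\beta)$ exactly one time unit earlier. All other letters are justified.

Monitor answers $\mathsf{ok}$, $\mathsf{err}_1$ or $\mathsf{err}_2$. Timer wins if some prefix respects the format, has only $\mathsf{ok}$ answers before its last round, and ends in one of three ways:

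1. The answer is $\mathsf{err}_1$, and the last letter is the first of the play or has a positive delay.
2. The answer is $\mathsf{err}_2$, and the last letter is justified.
3. The answer is $\mathsf{ok}$, the last letter is $(\mathit{copy},c,\beta)$, and the previous block has a live letter for $(c,1-\beta)$ exactly one unit earlier.

Each case is recognised by guessing at most one earlier event and resetting the clock there.

**Correctness.** Suppose the machine is bounded. Monitor answers $\mathsf{err}_1$ on a repeated timestamp, otherwise $\mathsf{err}_2$ on an unjustified letter, and otherwise $\mathsf{ok}$. After an error answer or a format violation, Timer can no longer win. Until then all timestamps are distinct, so case 3 never occurs.

Distinct letters also have distinct justifications. Hence the numbers of live letters in complete blocks follow a lossy run, and the current block has at most one more live letter than the previous one. Boundedly many clocks therefore store the live letters of the last two blocks, and this strategy is a controller.

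Suppose the machine is unbounded, and take a controller with $k$ clocks. Some run ends by incrementing a counter $c$ whose value is at least $2k+2$. Timer plays the instructions of this run at times $1,2,\dots,T$. Each unit of counter value gets its own phase in $(0,1)$ and its own bit. It is copied in every block until it is taken or lost. She chooses the bits so that, just before time $T$, counter $c$ has units with phases
$$f_0<g_0<\dots<f_k<g_k,$$
with bit 0 at each $f_j$ and bit 1 at each $g_j$. A winning controller must answer $\mathsf{ok}$ throughout.

For some $j$, no clock of the controller takes an integer value during $[T+f_j,T+g_j]$. So the letter $(\mathit{copy},c,0)$ receives the same answer at both ends of this interval. An error answer loses at the left end, and $\mathsf{ok}$ loses at the right end. ∎

## 4 Hereditary puzzles

We read a word of pairs $(p_1,q_1)\cdots(p_n,q_n)$ as the pair of words $(p_1\cdots p_n,\ q_1\cdots q_n)$. Positions are called *tokens* and letters *colours*. A length-preserving relation is thus a language. It is *hereditary* if this language is closed under deleting tokens. A *puzzle* is a hereditary relation given by a finite automaton.

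We write $S;S'$ for composition, $S\cdot S'$ for concatenation, $\mathrm{id}(Y)$ for the identity on a set $Y$, and $\mathrm{cl}(S)$ for reflexive-transitive closure. These operations and union preserve heredity. Union, composition and concatenation are effective on finite automata.

We use two standard facts.

- A subword-closed language has finitely many minimal non-members, and so is regular [7].
- From an automaton for such a language one can compute a finite union of *products* equal to it [1]. A product is a concatenation of *atoms*. An atom is $C^*$ for a nonempty set $C$ of letters, or $c^?=\{\varepsilon,c\}$ for a letter $c$.

**Example.** List the discs of the Towers of Hanoi from largest to smallest, and colour each by its peg in $Q=\{a,b,c\}$. The moves form the union of the products
$$\mathrm{id}(Q^*)\cdot(p,q)^?\cdot(r,r)^*\qquad\text{over }\{p,q,r\}=Q.$$
Going from $a^k$ to $b^k$ takes $2^k-1$ steps, so no bounded iteration gives the closure.

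**Theorem 4.** *Given a puzzle $R$, one can compute a finite automaton for $\mathrm{cl}(R)$.*

The proof is in Section 6.

## 5 Separability and puzzles

In this section we derive Theorem 2 from Theorem 4, and prove Theorem 3. Fix one-jump automata $\mathcal A$ and $\mathcal B$ with constants at most $K$, where $K\ge1$.

**The idea of the reduction.** A separator need not remember every run. It needs a clock only to tell apart nearby runs of $\mathcal A$ and $\mathcal B$ that would accept a common word if their clocks agreed. It fails exactly when such runs can interleave arbitrarily often. Late runs keep their phases, so they behave like the tokens of a puzzle.

### 5.1 A criterion

A *configuration* is a location with a clock value, where all values above $K$ are identified with $\infty$. For a finite value, the *fraction* of the configuration is the fractional part of that value. Its *type* is its location together with the region $\{i\}$ or $(i,i+1)$ containing the value. In the second case the type is *open*.

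A *snapshot* is the set of all configurations of $\mathcal A$ and $\mathcal B$ reached after some timed word and a further delay. A set of configurations has *profile* $\theta_1\cdots\theta_n$ if it contains late configurations of these types with strictly increasing fractions. Two types $\theta,\theta'$ *alternate $n$ times* if $(\theta\theta')^n$ is a profile of some snapshot.

A configuration of $\mathcal A$ and one of $\mathcal B$ are in *conflict* if they accept a common continuation. For finite values, automorphisms show that this depends only on the two types and the order of the two fractions. Late open types $\theta$ of $\mathcal A$ and $\theta'$ of $\mathcal B$ *clash* if they are in conflict when their fractions are equal. Clashing, like disjointness, is decidable by the region construction [2].

**Proposition 5.**

*(a) If two clashing types alternate $n$ times, every separator has at least $n$ clocks.*

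*(b) If $L(\mathcal A)$ and $L(\mathcal B)$ are disjoint, and no two clashing types alternate arbitrarily often, then a separator exists.*

*Proof of (a).* Take a snapshot with profile $(\theta\theta')^n$ and fractions $f_1<g_1<\dots<f_n<g_n$. Measure time from the moment of the snapshot. If a separator has fewer than $n$ clocks, then for some $j$ none of its clocks has fractional part in $[f_j,g_j]$.

Let $v$ be accepted from both $\theta$ and $\theta'$ with fraction $f_j$. Choose an automorphism $h$ that fixes 0 and the reset times of the separator's clocks, and sends $-f_j$ to $-g_j$. The continuation $v$ gives a word of $L(\mathcal A)$, and $h(v)$ gives a word of $L(\mathcal B)$. The separator treats them alike, a contradiction. ∎

For (b), assume its hypotheses. The *control* of a set of configurations records the locations and regions of its early configurations, counting $\infty$ as a region. In all sets below, the early configurations with finite values share one fraction, called the *origin*. When there is an origin, we *mark* each letter of a profile by whether its fraction is below, at or above the origin.

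Let $\Pi_c$ be the set of marked profiles of snapshots with control $c$. It is subword-closed, so its set $W_c$ of minimal non-members is finite. A set $D$ with control $c$ is *safe* if it contains no conflict and all its marked profiles are in $\Pi_c$.

**Lemma 6.** *The successors of a safe set under a delay, or under a letter, form a safe set.*

*Proof.* A conflict between successors gives a conflict between their parents.

Now choose late successors with distinct fractions, and a parent for each. Some parents may be early. The late parents have finite values and distinct fractions, because late runs keep their phases. Their marked profile therefore occurs in a snapshot with the same control.

Apply an automorphism to the history of this snapshot. We obtain a snapshot that has exactly the same early configurations as our set and contains these late parents. The given delay or letter then leads to a snapshot containing the chosen successors, with the right control and marks. ∎

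**Lemma 7.** *There is a number $N$ with the following property. Let $D$ be safe, and suppose that the fractions of each late open type in $D$ form a finite union of intervals. Then filling some gaps between consecutive intervals gives a safe set with at most $N$ intervals per type.*

*Proof.* Let $c$ be the control of $D$. Consider a nonempty prefix $v$ of a word in $W_c$ that is a marked profile of $D$. Let $m(v)$ be the infimum of the last fraction over its occurrences in $D$. The *cuts* are the numbers $m(v)$, the origin if there is one, and 0 and 1. Their number is bounded independently of $D$.

A *zone* is an open interval between consecutive cuts. Let $D^+$ be obtained from $D$ as follows: whenever a late type occurs in a zone, add it at every fraction of that zone.

We claim that if a prefix $v$ of a word in $W_c$ occurs in $D^+$ ending at $f$, then it occurs in $D$ ending at or before $f$. Write $v=v'\theta$ and use induction. If the last configuration belongs to $D$, the step is immediate. Otherwise $f$ lies in a zone $(\alpha,\beta)$ in which $D$ has $\theta$ at some fraction $g$. If $v'$ is nonempty, then $m(v')<f$, and so $m(v')\le\alpha$ because $m(v')$ is a cut. In either case $v$ occurs in $D$ ending at $g$. Thus $m(v)<\beta$, and again $m(v)\le\alpha<f$. This proves the claim.

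It follows that no word of $W_c$ occurs in $D^+$, so all marked profiles of $D^+$ lie in $\Pi_c$. In particular, no zone contains two clashing types, since they would alternate arbitrarily often in $D^+$.

Let $D'$ be obtained from $D$ by filling every gap whose closure contains no cut. Then $D\subseteq D'\subseteq D^+$, and boundedly many gaps remain.

It remains to exclude conflicts in $D'$. Each added configuration has configurations of its own type in $D$ on both sides. So a conflict with unequal fractions, or one involving the value $\infty$, yields a conflict in $D$. A new conflict with equal fractions lies inside a zone. Both of its configurations are then late, and their types clash, which we have excluded. ∎

*Proof of Proposition 5(b).* The separator maintains a safe set containing the current snapshot. It starts with the initial configurations, which form a safe set by disjointness. In each round it applies Lemma 6 and then Lemma 7. It accepts when the set contains an accepting configuration of $\mathcal A$. Every word of $L(\mathcal A)$ is accepted. No word of $L(\mathcal B)$ is accepted, since two accepting configurations of $\mathcal A$ and $\mathcal B$ are in conflict.

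We check that this is a DTA. The set consists of boundedly many intervals of clock values, counting single configurations as one-point intervals. We maintain that every finite endpoint equals $x+i$, where $x\le K$ is a clock of the separator and $i\in\{0,\dots,K\}$.

- A delay moves endpoints and clocks together. Endpoints that pass $K$ are discarded.
- Guards, resets and splitting into types create only integer endpoints. These are named by a clock reset at that moment.
- Filling gaps creates no endpoints.

So boundedly many clocks suffice, and the description of the set fits into a location. The description of the successor set is determined by the letter and the region of the clocks, using guards $x\bowtie c$ and $x-y\bowtie c$ with constants up to $K$. Sets arising from one description and one region differ by an automorphism, which preserves safety. The gaps to fill can therefore be chosen once for each description, letter and region. ∎

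### 5.2 Deciding the criterion

*Proof of Theorem 2.* We define a puzzle $R$ that describes one unit of time. Its colours are the late open types and the early configurations with values in $\{0,\dots,K,\infty\}$.

Put $(c_1,c'_1)\cdots(c_n,c'_n)$ in $R$ if there are phases $0<\varphi_1<\dots<\varphi_n<1$ and a timed word within $[0,1)$ with the following property. For each $j$, some run over that word leads from $c_j$ at time 0 to $c'_j$ at time 1. Here a late colour denotes the configuration of that type with phase $\varphi_j$.

Define $R_{\mathrm{end}}$ in the same way, except that the word lies within $[0,\tau]$ for some $\tau<1$, and each $c'_j$ is a late open type at time $\tau$.

Both relations are hereditary. They are also effectively regular. Indeed, the guards met by run $j$ depend only on which events occur at time 0, before $\varphi_j$, at $\varphi_j$ and after it. Its final type in $R_{\mathrm{end}}$ also depends on whether $\varphi_j<\tau$. Membership thus asserts that some untimed word, with these groups marked, satisfies a regular condition for every $j$. This is definable in monadic second-order logic over words.

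By automorphisms the actual phases are irrelevant, so steps can be chained. Let $U$ be the image under $\mathrm{cl}(R);R_{\mathrm{end}}$ of the words of initial configurations. Then $U$ consists exactly of the lists of late open types that occur in a common snapshot, in order of strictly increasing nonzero phase.

Listing by phase instead of fraction reverses and rotates the order, and omits at most one fraction. Hence $\theta$ and $\theta'$ alternate arbitrarily often if and only if $(\theta\theta')^*\subseteq U$. By Theorem 4, $U$ is effectively regular, so this is decidable. Proposition 5 now decides separability.

Whether a given DTA is a separator is decidable [2]. If one exists, enumeration finds it. ∎

### 5.3 From puzzles back to automata

Every puzzle arises in this way. For a puzzle $R$ and colours $a,b$, let
$$k(R)=\sup\{k:(a^k,b^k)\in\mathrm{cl}(R)\}.$$

**Proposition 8.** *One can construct one-jump automata $\mathcal A_0,\mathcal A_1$, of polynomial size and with constants at most 1, that have a separator if and only if $k(R)$ is finite. Every separator has at least $\lfloor k(R)/2\rfloor$ clocks.*

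*Proof.* Both automata check that the untimed word lies in
$$s^*\,\#\,(R\,\#)^*\,\{0,1\}^*\,?$$
where $s$, $\#$ and $?$ are new letters. A run resets its clock at one letter $s$ and takes colour $a$. In each later block it reads letters with $x<1$ until it finds its *own* letter, which must have $x=1$. It resets there and reads the rest of the block without guards.

An own letter $(p,q)$ must match the current colour $p$, and changes it to $q$. In the last block, $\mathcal A_\beta$ requires colour $b$ and own letter $\beta$. It then accepts if the letter $?$ comes at $x=1$.

Suppose runs of $\mathcal A_0$ and $\mathcal A_1$ accept a common continuation, and neither has yet read its own bit. Both own bits occur one unit before the letter $?$. Each is the first bit of the continuation with that timestamp, so they coincide, which is impossible. Hence the languages are disjoint.

Two late runs with equal clock values that accept a common continuation have equally many resets left. So types can clash only after both runs have read their own bits. Any $k$ such runs with distinct phases have distinct own letters, in the same order in every block. By heredity, $(a^k,b^k)\in\mathrm{cl}(R)$. If $k(R)$ is finite, Proposition 5(b) therefore applies.

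Conversely, write a solution for $k$ tokens with one block per time unit, and end with alternating bits. This makes two clashing types alternate $\lfloor k/2\rfloor$ times, and Proposition 5(a) applies. ∎

*Proof of Theorem 3.* Use the colours $a,b,0,\dots,n-1$. Step $j$ is allowed when colours $j$ and $b$ are absent. It recolours to $j$ all tokens with numeric colour below $j$, and at most one token of colour $a$. A final step, allowed when $a$ and $b$ are absent, recolours everything to $b$. These steps form a puzzle of polynomial size.

By induction, colour $j$ never has more than $2^j$ tokens. Counting in binary attains all these bounds at once. So $k(R)=2^n-1$, and Proposition 8 applies. ∎

## 6 Computing the closure

In this section we prove Theorem 4.

A *shape* is a set $X=X_1\cdots X_m$ built from pairwise disjoint nonempty alphabets $B_1,\dots,B_m$. Each $X_i$ is either a *star* $B_i^*$, of weight $|B_i|$, or a *singleton* $b^?$ with $B_i=\{b\}$, of weight 0. We use the notation $X_{<i}$, $X_{\ge i}$ and so on for factors. The tokens with colours in $B_i$ form *block $i$*.

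Order shapes by the multiset order on their weights, which is well-founded. By induction on $X$ we compute $\mathrm{cl}(R)$ on $X$, for every puzzle $R\subseteq X\times X$. The case $m=0$ is trivial, and the case $X=Q^*$ is Theorem 4. Fix $X$ and $R$, and write $R$ as a finite union of products.

**The idea of the proof.** Some products factor through smaller shapes and are handled by induction. The others decompose into local moves, during which all other tokens are idle. While moves at different boundaries stay apart, an outermost token never obstructs the others, which gives a recurrence on the number of tokens. When two such moves collide, the run again factors through a smaller shape.

### 6.1 Thin relations

A relation on $X$ is *thin* if it is given as a finite union of compositions $I_j;O_j$. Here $I_j\subseteq X\times Y_j$ and $O_j\subseteq Y_j\times X$ are puzzles, and each $Y_j$ is a shape smaller than $X$.

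**Lemma 9.** *If $T$ is thin and $S$ is a puzzle on $X$, then $\mathrm{cl}(T;S)$ is computable.*

*Proof.* Form the graph with vertices $Y_j$ and edge labels $O_j;S;I_{j'}$. Kleene's algorithm computes, for each pair of vertices, the union of the compositions along all paths. It needs closures only of puzzles on a single $Y_j$, and these are available by induction. Prepend $I_j$, append $O_{j'};S$, and add the identity. ∎

Consider a product contained in $X\times X$. Each of its atoms has all its source colours in one $B_s$ and all its target colours in one $B_t$. Call $(s,t)$ its *index*. Both coordinates are nondecreasing along the product.

An atom of index $(i,i)$ is an *$i$-core* if $X_i$ is a singleton, or if the atom is $C^*$ and $C$ contains a permutation of $B_i$. A product is *left-light at $i$* if each of its atoms either has $\min(s,t)<i$, or has index $(i,i)$ and is not a core. *Right-light* is defined symmetrically, with $\max(s,t)>i$.

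**Lemma 10.** *A product that is left-light at $i$ factors effectively through a copy of a shape $X_{<i}\,Y$, where all factors of $Y$ have smaller weight than $X_i$. A right-light product factors likewise through $Y\,X_{>i}$.*

*Proof.* The atoms with $\min(s,t)<i$ form a prefix. By monotonicity, either they all have $s<i$, or they all have $t<i$. Factor this prefix through a fresh copy of $X_{<i}$, placed at its source or its target accordingly.

The remaining atoms have index $(i,i)$ and are not cores. If there are any, $X_i$ is a star. An atom $c^?$ factors through a fresh singleton. For an atom $C^*$, the bipartite graph $C$ has no perfect matching. By Kőnig's theorem it has a vertex cover $V$ with $|V|<|B_i|$. Routing each edge through its endpoints in $V$ factors $C^*$ through a fresh star $V^*$.

The intermediate alphabets are disjoint, so these factorisations can be concatenated. ∎

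A product with no $i$-core is the concatenation of a left-light and a right-light product. By Lemma 10 it is thin. Call a product *full* if it has an $i$-core for every $i$. We have shown that $R$ is the union of a thin relation and finitely many full products.

### 6.2 Local moves

For $0\le b\le m$, a *margin at $b$* is a product without cores whose indices use only $b$ and $b+1$, and only when these are indices of stars. A *move* is a relation on $X$ of one of two forms:

- a *boundary move* $\mathrm{id}(X_{\le b})\cdot H\cdot\mathrm{id}(X_{>b})$, where $H$ is a margin at $b$;
- an *inner move* $\mathrm{id}(X_{\le i})\cdot(p,q)^?\cdot\mathrm{id}(X_{\ge i})$, where $X_i$ is a star and $p,q\in B_i$.

A *recolouring* is a permutation of the colours that preserves each $B_i$, applied to all tokens.

**Lemma 11.** *One can compute a finite union $M$ of moves and a group $G$ of recolourings such that $\mathrm{cl}(M);G$ is transitive, contains every full product of $R$, and is contained in $\mathrm{cl}(R)$.*

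*Proof.* Let $J$ be a full product. Choose a permutation in its first $i$-core for each $i$. Together these form a recolouring $g\subseteq J$. Let $G$ be generated by these recolourings, for all full $J$. It is a finite group, so $G\subseteq\mathrm{cl}(R)$.

The product $J'=J;g^{-1}$ lies in $\mathrm{cl}(R)$, and its first $i$-core contains the identity for every $i$.

The atoms of $J'$ strictly between the last $b$-core and the first $(b+1)$-core form a margin at $b$. For $b=0$ and $b=m$, take the atoms before the first core and after the last core. These atoms avoid singleton alphabets, since such an alphabet is already used by its core. The corresponding boundary move is contained in $J'$: match all other tokens with first cores.

Now let $X_i$ be a star, and let $(p,q)$ occur in an atom from the first to the last $i$-core, inclusive. If these two cores coincide, the inner move for $(p,q)$ is contained in $J'$. Otherwise let $\sigma$ be a permutation in the last core. Then $J'$ can apply $\sigma$ to any suffix of block $i$ and change nothing else. By iteration, $\mathrm{cl}(R)$ can apply $\sigma^{-1}$ to any such suffix. Also $J'$ can change one token from $p$ to $q$ while applying $\sigma$ to the later tokens of the block. Undoing $\sigma$ shows that the inner move lies in $\mathrm{cl}(R)$.

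Every step of $J'$ is a composition of these moves: perform the margins one after another, and treat the remaining tokens one at a time.

Let $M$ consist of all these moves and their conjugates under $G$, which are again moves. Closure under conjugation makes $\mathrm{cl}(M);G$ transitive. It contains each $J=J';g$. ∎

Let $T_0$ be the thin part of $R$, and let $F=\mathrm{cl}(M);G$. Then
$$\mathrm{cl}(R)=F;\mathrm{cl}(T_0;F).$$
By Lemma 9, it remains to compute $\mathrm{cl}(M)$.

### 6.3 Moves at one boundary

Let $X_i^\circ=X_i$ if $X_i$ is a star. Let $X_i^\circ=\{\varepsilon\}$ if $X_i$ is a singleton or $i\in\{0,m+1\}$. For $0\le b\le m$, put $Z_b=X_b^\circ X_{b+1}^\circ$.

Let $M_b$ be the puzzle on $Z_b$ consisting of the identity, the boundary moves of $M$ at $b$, and the inner moves of $M$, all restricted to $Z_b$. Put $P_b=\mathrm{cl}(M_b)$.

**Lemma 12.** *Each $P_b$ is computable.*

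*Proof.* Write $Z_b=B^*B'^*$, where either alphabet may be empty. If both are empty there is nothing to prove. By symmetry, assume $B\ne\emptyset$. An idle token may be added at the left end:
$$(c,c)\cdot M_b\subseteq M_b\qquad\text{for all }c\in B.\tag{1}$$

Let $N$ be the closure of the restriction of $M_b$ to $B'^*$. It is computable by induction, because $B'^*$ is trivial or a smaller shape than $X$. For a relation $S$ on $Z_b$, define
$$E=M_b;\bigl(\mathrm{id}(Z_b)\cup N\bigr);M_b,\qquad
\widehat S=\mathrm{id}(Z_b)\cup\bigcup_{c\in B}(c,c)\cdot S,\qquad
\Phi(S)=E;(\widehat S;E)^{|B|}.$$

We claim that $P_b=\Phi(P_b)$. The inclusion from right to left follows from (1).

For the converse, follow the leftmost token along a run. Take the first moment at which its colour $c$ lies in $B$, and the last moment at which it has colour $c$. By heredity, the other tokens perform a run of $M_b$ between these moments. So this part of the run lies in $\widehat{P_b}$. Repeat the construction after that last moment.

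Each repetition uses a new colour of $B$, so there are at most $|B|$ such parts. Outside them, the leftmost token has its colour in $B'$, and therefore the whole word lies in $B'^*$. Each connecting part thus lies in $E$. This proves the claim.

The pairs of length $n>0$ in $\Phi(S)$ depend only on the pairs of length $n-1$ in $S$, and $\Phi(S)$ always contains the empty pair. So $P_b$ is the *only* fixed point of $\Phi$. It is hereditary, hence regular. For a regular $S$, the equation $S=\Phi(S)$ is decidable. Enumerate finite automata until one satisfies it. ∎

Moves at different boundaries can be performed one after another, so
$$P=P_0\cdot\mathrm{id}(X_1)\cdot P_1\cdots\mathrm{id}(X_m)\cdot P_m$$
is a computable subrelation of $\mathrm{cl}(M)$. It contains the identity.

### 6.4 Collisions

**Lemma 13.** *One can compute a thin relation $T$ such that $\mathrm{cl}(M)=P;\mathrm{cl}(T;P)$.*

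*Proof.* For each star $X_i$, every move has the form
$$H^{\ell}\cdot H^{\circ}\cdot H^{r},$$
where $H^\ell$ is left-light at $i$ and $H^r$ is right-light at $i$. The middle factor $H^\circ$ is $\mathrm{id}(X_i)$, except for an inner move in $X_i$, where it is $\mathrm{id}(X_i)\cdot(p,q)^?\cdot\mathrm{id}(X_i)$.

Fix a run of moves on $k$ tokens, and fix for each step a matching of the tokens with atoms. Number the gaps between and around the tokens by $0,\dots,k$. The *window at $i$* of a step is the interval of gaps from the end of the tokens matched by $H^\ell$ to the start of those matched by $H^r$. It is nonempty.

*Runs with common gaps.* Suppose that, for every star $X_i$, the windows of some segment of the run share a gap $z_i$. Throughout the segment, the tokens left of $z_i$ form a word of $X_{\le i}$, and those right of $z_i$ form a word of $X_{\ge i}$. In particular, the $z_i$ are nondecreasing in $i$. For a singleton $X_i$, no move changes which tokens lie before, in or after block $i$.

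These fixed positions divide the tokens into parts that stay in $Z_0,\dots,Z_m$, apart from the idle singleton tokens. Each step acts on one part, by the corresponding $M_b$. Hence the segment lies in $P$.

*The first collision.* Let steps $1,\dots,n-1$ form the longest initial segment with common gaps, and suppose that a step $n$ follows. Then $n\ge2$. For some star $X_i$, the window of step $n$ misses the intersection of the earlier windows. By symmetry, assume that it lies to the right of this intersection.

Let $z$ be the right end of the intersection, and take $z_i=z$. Some step $j<n$ has a window that ends at $z$. Write $H_j$ and $H_n$ for the moves used in steps $j$ and $n$. The tokens right of $z$ are matched in step $j$ by $H_j^r$. The tokens left of $z$ are matched in step $n$ by atoms of $H_n^\ell$.

Split $H_n=H'\cdot H''$ at $z$, repeating a star atom in both factors if necessary. Then $H'$ is a prefix of $H_n^\ell$, and so is left-light at $i$. Put
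$$P^r=P_i\cdot\mathrm{id}(X_{i+1})\cdots\mathrm{id}(X_m)\cdot P_m,\qquad
T'=H'\cdot\bigl(H_j^r;P^r;H''\bigr).$$

Steps $1,\dots,n$ lie in $P;T'$. To see this, first perform steps $1,\dots,n-1$ on the left of $z$, and steps $1,\dots,j-1$ on the right of $z$. This is a step of $P$. What remains on the left is $H'$. What remains on the right is step $j$, then steps $j+1,\dots,n-1$, then $H''$. Together these form a step of $T'$.

We also have $T'\subseteq\mathrm{cl}(M)$. The sources of $H'$ lie in $X_{\le i}$, and
$$\mathrm{id}(X_{\le i})\cdot H_j^r\subseteq H_j,\qquad \mathrm{id}(X_{\le i})\cdot P^r\subseteq P.$$
So the left part can wait while the right part performs $H_j^r$ and $P^r$. Then $H'\cdot H''=H_n$ is applied.

Finally, $T'$ is thin. By Lemma 10, $H'$ factors through a shape $X_{<i}Y$, and $H_j^r$ factors through a shape $Y'X_{>i}$. So $T'$ factors through $X_{<i}YY'X_{>i}$, which is smaller than $X$.

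There are finitely many choices of $i$, the two moves and the split. Let $T$ be the union of all the resulting relations $T'$ and their left–right counterparts. Repeating the argument after step $n$ shows that every run lies in $P;\mathrm{cl}(T;P)$. The reverse inclusion holds because $P$ and $T$ are contained in $\mathrm{cl}(M)$. ∎

By Lemmas 9, 12 and 13, $\mathrm{cl}(M)$ is computable, and hence so is $\mathrm{cl}(R)$. Each call makes finitely many recursive calls, all on smaller shapes, so the algorithm terminates. This proves Theorem 4. ∎

## 7 Conclusion

For one-jump automata, the undecidability theorem of [9] survives the removal of ε-transitions, but it does not extend to deterministic separability. Any undecidability proof for one-clock separability must therefore use automata with more than one free reset on some path.

Two questions remain. First, we give no complexity bound for the algorithm, and no explicit upper bound to match Theorem 3. Second, we do not settle separability for arbitrary NTA₁. Further free resets break two steps of our proof. Runs can change their order, so their evolution is no longer a puzzle. Runs with distinct phases can also have parents with the same phase, which the proof of Lemma 6 excludes.

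## References

1. P. A. Abdulla, A. Collomb-Annichini, A. Bouajjani, B. Jonsson. Using forward reachability analysis for verification of lossy channel systems. *Formal Methods in System Design* 25, 2004.
2. R. Alur, D. L. Dill. A theory of timed automata. *Theoretical Computer Science* 126, 1994.
3. B. Bérard, A. Petit, V. Diekert, P. Gastin. Characterization of the expressive power of silent transitions in timed automata. *Fundamenta Informaticae* 36, 1998.
4. L. Clemente, S. Lasota, R. Piórkowski. Timed games and deterministic separability. ICALP 2020. arXiv:2004.12868.
5. L. Clemente, S. Lasota, R. Piórkowski. Determinisability of one-clock timed automata. CONCUR 2020. arXiv:2007.09340.
6. T. Colcombet, N. Fijalkow, P. Ohlmann. Controlling a random population. FoSSaCS 2020.
7. G. Higman. Ordering by divisibility in abstract algebras. *Proceedings of the London Mathematical Society* (3) 2, 1952.
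8. E. Hrushovski, J. Ouaknine, A. Pouly, J. Worrell. Polynomial invariants for affine programs. LICS 2018.
9. S. Lasota, M. Lehaut, J. Parreaux, R. Piórkowski. One-clock synthesis problems. arXiv:2601.04902, 2026.
10. R. Mayr. Undecidable problems in unreliable computations. *Theoretical Computer Science* 297, 2003.
11. J. Ouaknine, J. Worrell. On the language inclusion problem for timed automata: closing a decidability gap. LICS 2004.
12. R. Piórkowski. PhD thesis, University of Warsaw, 2022.
13. P. V. Suman, P. K. Pandya, S. N. Krishna, L. Manasa. Timed automata with integer resets: language inclusion and expressiveness. FORMATS 2008.
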